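# Facial reduction by projections and a characterization of the semidefinite cones

Claude

*Autonomous unpublished manuscript*

**Abstract**

Facial reduction replaces the ordering cone of a convex program by one of its faces. For the semidefinite cone this is done by a projection whose adjoint carries the dual cone onto a face. We study the finite dimensional proper cones in which every face has such a projection, the projections come in complementary pairs, and they shorten, in some norm, every vector of the cone that they move. This class contains all self-dual cones with self-dual faces (perfect cones) and the cones over all finite dimensional spectral convex sets of Alfsen and Shultz.

We prove that an indecomposable cone in the class, other than a half-line, either is a cone of positive semidefinite Hermitian matrices of order at least three, or has its extreme vectors dense in its boundary; see Theorem 4.1. Thus one interior point which is not a sum of two extreme vectors forces the matrix structure. Nothing is assumed about automorphisms or about the lengths of chains of faces. Every perfect cone is a face of an indecomposable perfect cone of the second kind.

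*Mathematics subject classification:* 90C25, 52A20, 17C20.

## 1. Introduction

Borwein and Wolkowicz (1981a) characterize optimality for the cone-convex program

$$\text{(P)}\qquad \mu=\inf\{f(x): g(x)\in -S,\ x\in\Omega\}$$

without a constraint qualification. They pass from $S$ to the minimal cone $S^f$, the smallest face containing $-g(x)$ for all feasible $x$, and the multipliers then lie in $(S^f)^+$. Every face is the minimal cone of some linear constraint.

Their Example 3.2, the positive semidefinite cone, is the model case. Each of its faces is self-dual in its span. So one orthogonal projection reduces both the constraint and the multiplier, and the reduced program has the same primal-dual symmetry as the original. We ask which other cones behave in this way.

Two such classes have been studied since the 1970s: the perfect cones of Barker (1978), and the cones over the spectral convex sets of Alfsen and Shultz (1976). Both contain cones which do not come from matrices. The characterizations of matrix cones known to us therefore add a global hypothesis, such as a large automorphism group, a modular face lattice, or preservation of extreme rays by the projections (see Remark 4.1). We prove a dichotomy for both classes with no added hypothesis.

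Section two defines neutral cones, which include both classes. Section three describes the dual of a neutral cone near a generic extreme ray. Section four uses this local description to construct automorphisms, proves Theorem 4.1, and shows that its second alternative places no restriction on the perfect cones that occur as faces.

## 2. Preliminaries

Throughout, $Y$ is a finite dimensional real vector space and $S\subset Y$ is a *proper* cone, that is, closed, convex, pointed and with interior. Its dual cone is $S^+\subset Y^*$. We write $|\cdot|$ for auxiliary Euclidean and operator norms, and ri for relative interior. The faces of $S$ form a lattice, with operations $\wedge$ and $\vee$, and $S\cap\operatorname{span}E=E$ for each face $E$. An *extreme vector* is a generator of an extreme ray. A cone is *indecomposable* if it is not the direct sum of two non-zero cones.

A *matrix cone* is a cone linearly isomorphic to the positive semidefinite Hermitian matrices of order $n\ge3$ over $\mathbb R$, $\mathbb C$ or $\mathbb H$, or of order 3 over the octonions. A cone is *symmetric* if it is homogeneous and is self-dual for some inner product. We use two standard facts; see Faraut and Korányi (1994), Chapters III–V.

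**(J1)** The symmetric cones are the direct sums of half-lines, Lorentz cones and matrix cones.

**(J2)** The extreme rays of a symmetric cone form a compact set. Two distinct extreme rays generate a face which is a quadrant or a Lorentz cone. The dimension of the face of the dual cone annihilating an extreme ray is a locally constant function of that ray.

**DEFINITION 2.1.** The cone $S$ is *neutral* if there are a norm $\|\cdot\|$ on $Y$ and, for each face $E$, a linear projection $R_E$ of $Y$, such that, with $E'=S\cap\ker R_E$:

1. $R_ES=E$, and $E\mapsto E'$ is an order reversing involution of the face lattice;
2. $R_E^*S^+$ is the face $E^\sharp=S^+\cap(E')^\perp$ of $S^+$;
3. $\|R_Ey\|<\|y\|$ for all $y\in S\setminus E$.

For (P), with $E=S^f$, a multiplier $\lambda\in E^+$ agrees on $\operatorname{span}E$ with $\lambda\circ R_E\in S^+$. Condition 2 identifies the reduced multipliers with a face of $S^+$.

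**EXAMPLE 2.1.** A cone in a Euclidean space is *perfect* if each face, including the cone itself, is self-dual in its span. Symmetric cones are perfect for a suitable inner product; see Lourenço (2021), Proposition 33.

A perfect cone is neutral. Let $R_E$ be the orthogonal projection on $\operatorname{span}E$. Self-duality of $E$ gives $R_ES=E$, and $E'=S\cap E^\perp$. If $E$ were a proper face of $E''$, self-duality of $E''$ would give a non-zero vector in $E''\cap E'$, which is impossible. This proves conditions 1 and 2, and condition 3 is Pythagoras' theorem.

**EXAMPLE 2.2.** Let $S$ be the cone over a compact convex set, with the base norm. In finite dimensions the set is *spectral* exactly when every face of $S$ is the positive part of the range of a filter, that is, of a norm-nonincreasing bicomplemented positive projection. Bicomplementation gives condition 2. Complementation of filters is an orthocomplementation of the face lattice, and a positive vector whose norm is preserved by a filter is fixed by it. So $S$ is neutral. For these facts see Alfsen and Shultz (2003), Chapters 7 and 8, or Barnum and others (2015), Sections 3.1 and 5.

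From now on $S$ is neutral. The next two propositions extend facts which are familiar in the two examples.

**PROPOSITION 2.1.** *(a) If $E\subset H$ are faces, then*

$$R_ER_H=R_HR_E=R_E,\qquad R_HR_{E'}=R_{E'}R_H=R_{H\wedge E'}.\tag{2.1}$$

*(b) The map $B\mapsto E\vee B$ is an order isomorphism from the faces of $E'$ onto the faces containing $E$. Its inverse is $H\mapsto H\wedge E'$.*

*(c) Each face $H$ is neutral in its span, with the restricted norm and projections, and its dual cone is identified with $H^\sharp$.*

*(d) The map $E\mapsto E^\sharp$ is an isomorphism onto the lattice of all faces of $S^+$.*

**PROOF.** (a) The first identities follow from $E\subset H$ and $E^\sharp\subset H^\sharp$. They show that $R_H$ preserves $E'$, and that $R_H^*$ preserves $(E')^\sharp=S^+\cap E^\perp$. So $R_H$ commutes with $R_{E'}$. The product is a projection mapping $S$ onto $H\wedge E'$. Its adjoint maps $S^+$ onto $H^\sharp\cap(E')^\sharp=(H\wedge E')^\sharp$. These two images determine the projection.

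(b) If $E\subset H$ and $H\wedge E'=0$, then (2.1) gives $E'\subset H'$, so $E=H$. Apply this to the inclusions $E\vee(H\wedge E')\subset H$ and $B\subset(E\vee B)\wedge E'$.

(c) The map $\lambda\mapsto\lambda\circ R_H$ identifies the dual of $H$ with $H^\sharp$. The complement of $E$ in $H$ is $H\wedge E'$. By (b), $H'\vee(H\wedge E')=E'$, which gives conditions 1 and 2 in $H$. Condition 3 is inherited.

(d) The map is an order embedding, because $E'=S\cap(E^\sharp)^\perp$. A proper face of $S^+$ lies in a proper exposed face, and the latter has the form $H^\sharp$ with $H\ne S$. Now use (c) and induction on the dimension. ∎

Most of our work takes place in $K=S^+$. For a face $F=E^\sharp$ of $K$ put

$$\hat F=E,\qquad P_F=R_E^*,\qquad F'=K\cap\ker P_F=(E')^\sharp.$$

The $P_F$ satisfy conditions 1 and 2, so Proposition 2.1(a) and (b) hold in $K$.

For $A\subset K$ put $A^\diamond=S\cap A^\perp$, and for $A\subset S$ put $A^\diamond=K\cap A^\perp$. Then $F^\diamond=\widehat{F'}$ and $\hat F^\diamond=F'$. In particular both cones are facially exposed.

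An *atom* is an extreme vector $a$ of $K$. The same letter denotes its ray, and topological statements about atoms refer to rays. The vector of norm one on the corresponding ray of $S$ is written $\hat a$. Atoms $a$ and $b$ are *orthogonal* if $b\in a'$. This relation is symmetric.

**PROPOSITION 2.2.** *(a) The projections $R_E$ are uniformly bounded. If $x_k\to x$ in $K$, every limit point of the projections on $x_k^\diamond$ maps $S$ into $x^\diamond$. In particular $\dim x_k^\diamond\le\dim x^\diamond$ for large $k$. The same holds with $S$ and $K$ exchanged.*

*(b) The map $a\mapsto\hat a$ is continuous on the atoms.*

*(c) If $E,G$ are faces of $S$, $u\in E$, $v\in E'$ and $u-v\in\operatorname{span}G$, then $u,v\in G$.*

*(d) Every $y\in Y$ has the form $\sum\lambda_i\hat q_i$, with pairwise orthogonal atoms $q_i$.*

**PROOF.** (a) Boundedness follows from condition 3 and $Y=S-S$. The rest follows by taking limits, since rank is locally constant on the set of projections.

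(b) For $0\ne x\in K$ let $\nu(x)=\max\{\langle u,x\rangle:u\in S,\ \|u\|\le1\}$, and let $F$ be the smallest face containing $x$. For $u\in S$ we have $\langle u,x\rangle=\langle P_F^*u,x\rangle\le\nu(x)\|P_F^*u\|$. Hence

$$u\in S,\ \ \langle u,x\rangle=\nu(x)\|u\|\quad\Longrightarrow\quad u\in\hat F.\tag{2.2}$$

For an atom $a$, the unique maximizer in the definition of $\nu(a)$ is therefore $\hat a$. This gives continuity.

(c) Order $Y$ by $S$. We have $R_Gu\ge R_G(u-v)=u-v$, so $R_ER_Gu\ge u$. Choose $\tilde u\ge u$ of least norm. Then $R_ER_G\tilde u\ge u$, so $\|R_G\tilde u\|\ge\|\tilde u\|$. Thus $\tilde u\in G$. Hence $u\in G$, and then $v\in G$.

(d) We use induction on $\dim Y$, the case $\dim Y=1$ being trivial. If $y\in\pm\partial S$, then $y$ lies in the span of a proper face and we are done. Otherwise it suffices to show that $y\in\operatorname{span}\hat F+\operatorname{span}\widehat{F'}$ for a face $F\ne0,K$.

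Suppose $y\in\operatorname{int}S$. Let $x$ minimize $\langle y,x\rangle$ on $\{x\in K:\nu(x)=1\}$, with value $\lambda>0$, and let $u$ be a maximizer for $\nu(x)$. Then $v=y-\lambda u$ lies in $S$ and annihilates $x$. So $u\in\hat F$ and $v\in\widehat{F'}$, with $F$ as in (2.2). If $F=K$, then $v=0$, so $\langle u,a\rangle\ge\nu(a)$ and $u=\hat a$ for every atom $a$. This is impossible. The case $y\in-\operatorname{int}S$ is the same.

Suppose $y\notin\pm S$. Write $y=u-v$ with $u,v\in S$ and $\delta=\|u\|>0$ least. Separate $y$ from the convex set $\{s\in S:\|s\|<\delta\}-S$. This gives $0\ne x\in K$ with

$$\delta\nu(x)\le\langle y,x\rangle=\langle u,x\rangle-\langle v,x\rangle.$$

So $\langle u,x\rangle=\delta\nu(x)$ and $\langle v,x\rangle=0$. Again $u\in\hat F$ and $v\in\widehat{F'}$, and both are non-zero. ∎

## 3. Regular atoms

Assume $\dim Y\ge2$. A point $y\in\partial S$ is *smooth* if $y^\diamond$ is a single ray $a_y$. The smooth points are dense in $\partial S$; see Rockafellar (1970), Theorem 25.5. By Proposition 2.2(a) they form an open subset of $\partial S$, on which $a_y$ is continuous.

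The smallest face containing a smooth point $y$ is $a_y^\diamond$. Its dimension, which equals $\dim a_y'$, is upper semicontinuous in $y$. Hence the set $\Gamma$ of smooth points near which this dimension is constant is open and dense in $\partial S$.

**DEFINITION 3.1.** An atom is *regular* if it equals $a_y$ for some $y\in\Gamma$. For any atom $a$ put

$$Q_a=I-P_a-P_{a'},\qquad W_a=\operatorname{range}Q_a.$$

For a face $B$ of $a'$ put $W_a(B)=W_a\cap\operatorname{span}(a\vee B)$.

By (2.1), the projection $Q_a$ commutes with $P_H$ for every face $H$ containing $a$, and

$$\operatorname{span}(a\vee B)=\mathbb Ra\oplus\operatorname{span}B\oplus W_a(B).\tag{3.1}$$

For any atoms $a,b$, however scaled, $P_{a'}b+P_{b'}a=(P_{a'}-P_{b'})(b-a)$. Both terms on the left lie in the pointed cone $K$. So there is a constant $c_0$ with

$$|P_{a'}b|\le c_0\,|P_{a'}-P_{b'}|\,|b-a|.\tag{3.2}$$

The corresponding inequality holds in $S$.

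**LEMMA 3.1.** *Let $p$ be regular, and scale the atoms $a$ near $p$ so that $P_pa=p$.*

*(a) These atoms are regular, and $P_a$ and $P_{a'}$ depend continuously on them.*

*(b) $Q_p$ maps a neighbourhood of $p$ in the set of atoms bijectively onto a neighbourhood of $0$ in $W_p$, with a $C^1$ inverse $w\mapsto a(w)$. If the function $\langle y,a(\cdot)\rangle$ vanishes and is stationary at $w$, then $y\in\operatorname{span}a(w)^\diamond$.*

*(c) Let $N$ be a neighbourhood of $p$ in the set of atoms. Every $x\in K$ close enough to $p$ has the form $\lambda a+z$ with $a\in N$, $\lambda>0$, $z\in a'$. Every $y\in S$ close enough to $\hat p$ has the form $\lambda\hat a+z$ with $a\in N$, $\lambda>0$, $z\in a^\diamond$.*

**PROOF.** Let $p=a_{y_0}$, let $O$ be a small open neighbourhood of $y_0$ in $\Gamma$, and put $M=\{a_y:y\in O\}$. The atoms of $M$ are regular, and $\dim a'$ is constant on $M$.

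Suppose $a_k\to a$ in $M$, and let $R$ be a limit point of the $P_{a_k'}$. By Proposition 2.2(a) and (b), $R^*S\subset a^\diamond$ and $RK\subset\hat a^\diamond=a'$. Comparing ranks gives $R=P_{a'}$. So $P_{a'}$ is continuous on $M$. So is $P_a=\langle\hat a,\cdot\rangle a/\langle\hat a,a\rangle$.

For $a,b\in M$ we have

$$(b-a)-Q_p(b-a)=P_{a'}b+(P_{p'}-P_{a'})(b-a).$$

If $O$ is small, (3.2) bounds the right side by $\frac12|b-a|$. So $Q_p$ is injective on $M$, with a Lipschitz inverse $a(w)$.

Also $P_{p'}^*$ is injective on $\operatorname{span}a^\diamond$ for $a\in M$. Hence $y\mapsto(Q_pa_y,P_{p'}^*y)$ is a continuous injection of $O$ into $W_p\times\operatorname{span}p^\diamond$. Both have dimension $\dim Y-1$. By invariance of domain, $Q_pM$ is open in $W_p$.

Write $a=a(w)$ and $a(w+h)-a=h+z$, where $z\in\operatorname{span}p'$. By (3.2), $P_{a'}(h+z)=o(|h|)$. So $a(\cdot)$ has the derivative

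$$h\mapsto h-(P_{a'}|_{\operatorname{span}p'})^{-1}P_{a'}h,$$

which is continuous in $w$. Its range and $a$ together span $\ker P_{a'}$, whose annihilator is $\operatorname{span}a^\diamond$. This proves (b) for the atoms of $M$.

For (c), put $f_x(w)=w+Q_pQ_{a(w)}x$. Since $Q_{a(w)}p=-Q_{a(w)}(a(w)-p)=-w+o(|w|)$, we have $f_p(w)=o(|w|)$. Thus, given any small closed ball $D$ about $0$, the map $f_x$ takes $D$ into $D$ for all $x$ close to $p$. Brouwer's theorem gives a fixed point $w$. Since $Q_p$ is injective on $W_a$ for $a=a(w)$, we get $Q_ax=0$. So $x=P_ax+P_{a'}x$, which has the required form.

In particular every atom near $p$ lies in $M$. This completes (a) and (b).

Finally, rescale the vectors $\hat a$, $a\in M$, so that $P_p^*\hat a=\hat p$. By (3.2) in $S$, the map $Q_p^*$ is injective on them, with Lipschitz inverse. By invariance of domain, $w\mapsto Q_p^*\widehat{a(w)}$ is a homeomorphism onto a neighbourhood of $0$ in the range of $Q_p^*$. The fixed point argument now applies in $S$ as well. ∎

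**LEMMA 3.2.** *A regular atom $p$ has a neighbourhood $N$ with the following property. If $a,b\in N$ and $H$ is a face containing $a$, then $b\in H$ if and only if $Q_ab\in\operatorname{span}H$.*

**PROOF.** Necessity holds because $Q_a$ commutes with $P_H$.

Suppose $Q_ab\in\operatorname{span}H$. Then $u=(I-P_H)b$ lies in $\operatorname{span}a'$. The point $P_Hb=a+P_H(b-a)$ is close to $p$, uniformly in $H$. By Lemma 3.1(c), $P_Hb=\lambda c+z$ with $c$ near $p$, $\lambda>0$ and $z\in c'$. Since $H$ is a face, $c\in H$.

Put $d=b-\lambda c=z+u$. Then $u=(I-P_H)d$ and

$$d=P_{c'}b+(P_{a'}-P_{c'})u.$$

Apply (3.2) to $\lambda c$ and $b$. If $N$ is small we obtain $|d|\le\frac12|d|$. So $b=\lambda c\in H$. ∎

The following splitting is the main step.

**LEMMA 3.3.** *Let $p$ be regular, let $B$ be a face of $p'$, and put $C=p'\wedge B'$. Then*

$$W_p=W_p(B)\oplus W_p(C).\tag{3.3}$$

*The projection $P_{B'}$ is zero on the first summand and the identity on the second.*

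**PROOF.** We drop the subscript $p$. We have $p\vee B=C'$ and $p\vee C=B'$. By (2.1), $P_{B'}P_{C'}=P_p$, which vanishes on $W$. This proves the last assertion and shows that the sum is direct. It remains to show that the sum is $W$, and we may assume $B,C\ne0$.

Choose $\beta\in\operatorname{ri}\hat B$ and $\gamma\in\operatorname{ri}\hat C$. On a small closed ball $D$ about $0$ in $W$ define

$$\varphi(w)=\langle\beta,a(w)\rangle,\qquad\psi(w)=\langle\gamma,a(w)\rangle.$$

These are non-negative $C^1$ functions. By Lemma 3.2, $\varphi$ vanishes exactly on $W(C)$ and $\psi$ vanishes exactly on $W(B)$.

We claim that $d\varphi$ and $d\psi$ are independent wherever $\varphi,\psi>0$. Suppose $s\,d\varphi+t\,d\psi=0$ at such a point $w$. Choose $\rho$ so that $y=s\beta+t\gamma+\rho\hat p$ annihilates $a=a(w)$. Since $\langle\hat p,a(\cdot)\rangle$ is constant, Lemma 3.1(b) gives $y\in\operatorname{span}a^\diamond$. Group the three terms of $y$ by the signs of their coefficients. By Proposition 2.2(c), each group annihilates $a$. Hence $s=t=0$.

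Let $L$ be a complement of $W(C)$ in $W$ containing $W(B)$, and let $\pi:W\to L$ be the projection along $W(C)$. Suppose that there is a unit vector $e\in L\setminus W(B)$.

Choose $\eta>0$ with $\varphi+\psi>\eta$ on $\partial D$. Let $\Sigma$ be a sphere about $0$ in $L$, so small that $\varphi+\psi\le\eta$ on $\Sigma$. Put $\delta=\min_\Sigma\varphi>0$ and

$$T=\{w\in D:\varphi\ge\delta,\ \varphi+\psi\le\eta\}.$$

The compact set $T$ contains $\Sigma$, lies in $\operatorname{int}D$ and misses $W(C)$. So $\theta(w)=\pi w/|\pi w|$ is continuous on $T$. It omits the value $e$ on $T\cap\{\psi=0\}$, and therefore on $T\cap\{\psi\le\varepsilon\}$ for some $\varepsilon>0$.

By the claim and a partition of unity, there is a smooth vector field on $\{\varphi,\psi>0\}\cap\operatorname{int}D$ along which $\varphi$ has positive derivative and $\varphi+\psi$ has negative derivative. Multiply it by a non-negative smooth function with compact support in this set, equal to one on $T\cap\{\psi\ge\varepsilon\}$. The forward flow of the new field preserves $T$. Along the flow $\psi$ never increases, and it decreases at a uniform rate while $\psi\ge\varepsilon$.

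So the flow deforms $\Sigma$, inside $T$, into $\{\psi\le\varepsilon\}$. Thus the homeomorphism $\theta|_\Sigma$ onto the unit sphere of $L$ is homotopic to a map which omits $e$. This is impossible. Hence $L=W(B)$. ∎

**LEMMA 3.4.** *If $S$ is indecomposable and $p$ is regular, then $W_p(q)\ne0$ for every atom $q$ of $p'$.*

**PROOF.** Let $H$ be the face generated by a neighbourhood $N$ as in Lemma 3.2. That lemma shows that a face $F$ containing $p$ contains $H$ exactly when $W_p\subset\operatorname{span}F$. So, by (3.3), for an atom $q$ of $p'$,

$$W_p(q)=0\iff W_p\subset\operatorname{span}q'\iff q\in H'.$$

If $q\notin H$, then $(p\vee q)\wedge H=p$ by Proposition 2.1(b). For small $w\in W_p(q)$ the atom $a(w)$ lies in both $p\vee q$ and $H$. So $W_p(q)=0$.

Thus every atom of $p'$ lies in $H$ or in $H'$. It follows that

$$Y^*=\mathbb Rp+W_p+\operatorname{span}p'=\operatorname{span}H+\operatorname{span}H'.$$

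Hence $P_H+P_{H'}=I$ and $K=H\oplus H'$. Since $K$ is indecomposable along with $S$, we have $H'=0$. ∎

**LEMMA 3.5.** *For all atoms $a,b$ close to a regular atom, $P_{b'}$ restricts to a linear isomorphism of the cone $a'$ onto the cone $b'$.*

**PROOF.** By Lemma 3.1(a), $P_{b'}$ is an isomorphism between the spans, and it maps $a'$ into $b'$. It suffices to show that it maps each proper face $B$ of $a'$ into the relative boundary of $b'$. For then the image of $\operatorname{ri}a'$ is open and closed in $\operatorname{ri}b'$.

The face $B'$ contains $a$. As in Lemma 3.2, $P_{B'}b=\lambda c+z$ with $c\in B'$ close to $a$ and $z\in c'$. Hence $P_{B'}Q_cb=Q_cP_{B'}b=0$. Lemma 3.3, applied at $c$, gives $Q_cb\in W_c(B)$. By Lemma 3.2, $b\in c\vee B$.

Now $\dim B<\dim a'=\dim c'$, so $c\vee B\ne K$. Choose $0\ne y\in S$ annihilating $c\vee B$. Then $y\in b^\diamond$, so $y=P_{b'}^*y$. This functional is non-negative and not identically zero on $b'$, and it vanishes on $P_{b'}B$. ∎

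## 4. The dichotomy

We begin with a criterion for symmetry.

**LEMMA 4.1.** *Let $\mathfrak g$ be the Lie algebra of the group of linear automorphisms of $K$. Suppose that for every atom $q$ there is $A_q\in\mathfrak g$ with*

$$P_qA_q=P_q,\qquad P_{q'}A_q=0.\tag{4.1}$$

*Then $K$ is symmetric.*

**PROOF.** The identity component $\mathcal G$ of the automorphism group preserves the indecomposable summands of $K$. These are faces, and they inherit the hypothesis. So we may assume that $K$ is indecomposable.

If $y=\sum\lambda_i\hat q_i$ as in Proposition 2.2(d), then (4.1) gives

$$A_{q_i}^*y=\lambda_i\hat q_i.\tag{4.2}$$

Let $x\in\operatorname{int}K$. If $y$ annihilates $\mathfrak gx$, then $\lambda_i\langle\hat q_i,x\rangle=0$ for each $i$, so $y=0$. Hence all orbits of $\mathcal G$ in $\operatorname{int}K$ are open, and $K$ is homogeneous.

Next we show that $\mathfrak g$ acts irreducibly. For $x\in K$ the points $x_t=e^{-t}\exp(tA_q)x$ lie in $K$ and satisfy $P_qx_t=P_qx$ and $P_{q'}x_t=e^{-t}P_{q'}x$. Since $P_q+P_{q'}$ kills no non-zero vector of $K$, they stay bounded as $t\to\infty$. Their limit points lie in $q''=q$, so $x_t\to P_qx$.

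A non-zero subspace $U\subset Y$ which is invariant under the adjoints of $\mathfrak g$ is therefore invariant under $P_r^*$ for every atom $r$. By (4.2) it contains some $\hat q$. If $\hat q\in U$ and $\hat r\notin U$, then $P_r^*\hat q=0$, so $q$ and $r$ are orthogonal. Let $F$ be the join of the atoms $q$ with $\hat q\in U$. All other atoms lie in $F'$, so $K=F\oplus F'$. Hence $F'=0$ and $U=Y$.

A homogeneous cone with an irreducible automorphism group is self-dual; see Vinberg (1965). We recall the reason. The algebra $\mathfrak g$ is reductive, with centre $\mathbb R$ or $\mathbb C$. By Mostow (1955) there is an inner product for which $\mathcal G$ is closed under transposition and $\mathcal G=\exp(\mathfrak p)\mathcal G_0$, where $\mathfrak p$ consists of symmetric maps and $\mathcal G_0$ of orthogonal maps. By averaging, $\mathcal G_0$ fixes a point $e\in\operatorname{int}K$. Then $\langle ge,he\rangle=\langle h^Tge,e\rangle>0$ for $g,h\in\mathcal G$, so $K$ is contained in its dual. The dual cone is homogeneous under $\mathcal G^T=\mathcal G$, so both interiors equal $\mathcal Ge$. ∎

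**LEMMA 4.2.** *If $S$ is indecomposable and $p$ is regular, then $p'$ is a symmetric cone.*

**PROOF.** The face $p'$ is the dual of a neutral cone, so it suffices to verify (4.1) in $p'$.

Let $q$ be an atom of $p'$. Put $L=p\vee q$ and $B=L'=p'\wedge q'$. By Lemmas 3.2 and 3.4 there are atoms $b\ne p$ in $L$ arbitrarily close to $p$. By Lemma 3.5, the map

$$T=P_{p'}P_{b'}P_{p'},$$

restricted to $\operatorname{span}p'$, is an automorphism of $p'$. It is close to the identity, so $\log T$ belongs to the Lie algebra of the automorphism group of $p'$.

Since $B\subset p'\wedge b'$, we have $P_BT=P_B$. By (2.1), $P_L$ commutes with $T$ and $P_LP_{p'}=P_q$. So $P_qT=\tau P_q$ for some $\tau$ close to one.

If $\tau=1$, then $T^*\hat q=\hat q$, and condition 3 forces $q\in b'$. But then $b\in L\wedge q'=p$, which is false. So $A_q=\log T/\log\tau$ is defined, and it satisfies $P_qA_q=P_q$ and $P_BA_q=0$. ∎

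**LEMMA 4.3.** *If $S$ is indecomposable and $p$ is regular, then every atom $q$ of $p'$ is regular.*

**PROOF.** Since $\hat p\in q^\diamond$, we can choose $y\in\operatorname{ri}q^\diamond$ as close to $\hat p$ as we wish. It is a smooth point, with $a_y=q$. Suppose $y\notin\Gamma$. Then there are smooth points $y_k\to y$ whose normals $q_k\to q$ satisfy $\dim q_k'<\dim q'$.

By Lemma 3.1(c), $y_k=\lambda_k\hat a_k+z_k$, where $\lambda_k>0$, $z_k\in S$, and the $a_k$ lie in a compact set of regular atoms. Thus $q_k\in a_k'$. Passing to a subsequence, $a_k\to a$, where $a$ is regular and $q\in a'$. Put $B_k=a_k'\wedge q_k'$ and $B=a'\wedge q'$.

The face $\hat B_k=(a_k+q_k)^\diamond$ is the face annihilating $q_k$ in the dual of $a_k'$. By Lemma 3.5, $P_{a'}$ is an isomorphism of $a_k'$ onto the symmetric cone $a'$. It takes the $q_k$ to atoms tending to $q$. So (J2) gives $\dim B_k=\dim B$ for large $k$.

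By Proposition 2.2(a), every limit point of the $P_{B_k}^*$ therefore has range $\operatorname{span}\hat B$. For $u\in\operatorname{ri}\hat B$ it follows that $u_k=P_{B_k}^*u\to u$. Since $B_k'\subset u_k^\diamond$ and $B'=u^\diamond$, we get $\dim B_k'\le\dim B'$ for large $k$.

Now $q_k'=a_k\vee B_k$ and $B_k'=a_k\vee q_k$. So (3.1) and (3.3) give

$$\dim q_k'+\dim B_k'=3+\dim B_k+\dim W_{a_k}.$$

The same identity holds for $a$, $q$ and $B$, and the right sides agree for large $k$. Hence $\dim q_k'\ge\dim q'$, a contradiction. ∎

We now pass from the local structure to the whole cone.

**LEMMA 4.4.** *Let $S$ be indecomposable, and let $p$ be regular with $\dim p'\ge2$. For each atom $q$ of $p'$, the face $p\vee q$ is a Lorentz cone whose atoms are regular. Every atom of $K$ lies in one of these faces.*

**PROOF.** Let $\mathcal A$ be the set of atoms $q$ of $p'$ with $|q|=1$. It is compact, by Lemma 4.2 and (J2).

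For $q\in\mathcal A$ the face $B=p'\wedge q'$ contains an atom $r$. This atom is regular by Lemma 4.3. So $p\vee q$ is a face of the symmetric cone $r'$, and its atoms are regular. By (J2) and Lemma 3.4 it is a Lorentz cone. The functionals $\hat p$ and $\hat q$ support it at $q$ and $p$ respectively. Therefore

$$p\vee q=\{\alpha p+\beta q+w:\ \alpha,\beta\ge0,\ w\in W_p(q),\ \kappa_q(w)\le\alpha\beta\}\tag{4.3}$$

for a positive definite quadratic form $\kappa_q$. Let $Z$ be the set of extreme rays of all these faces.

*$Z$ is compact.* By Lemma 3.3, $P_{p\vee q}=P_p+P_q+Q_p(I-P_{q'})$. This is continuous on $\mathcal A$, because each $q$ is regular.

Suppose $q_k\to q$, $x_k\in\operatorname{span}(p\vee q_k)$ and $x_k\to x\in\operatorname{ri}(p\vee q)$. Write $x=P_{p\vee q}x_0$ with $x_0\in\operatorname{int}K$. Then

$$x_k=P_{p\vee q_k}\bigl(x_0+x_k-P_{p\vee q_k}x_0\bigr),$$

and the bracket tends to $x_0$. So $x_k\in\operatorname{ri}(p\vee q_k)$ for large $k$. Consequently, limits of relative boundary points of the $p\vee q_k$ are relative boundary points of $p\vee q$. It follows that $Z$ is compact and that $\kappa_q(w)$ is continuous in $(q,w)$.

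*$Z$ is open in the set of atoms.* By Lemmas 3.1 and 3.2, $\mathcal A$ is a manifold of dimension $\dim W_q(B)$ near $q$. The pairs $(q,w)$ with $w\in W_p(q)$ form a vector bundle over $\mathcal A$. Near the fibre over $q$, its dimension is

$$\dim W_q(B)+\dim W_p(q)=\dim W_q(B)+\dim W_q(p)=\dim W_q,$$

by (3.1) and (3.3).

The map $(q,w)\mapsto q+w+\kappa_q(w)p$ is a continuous injection of this bundle into the manifold of regular atoms, with image $Z\setminus\{p\}$. The fibres are connected, so the target also has dimension $\dim W_q$ along the image of the fibre over $q$. By invariance of domain, $Z\setminus\{p\}$ is open.

By Lemmas 3.3 and 3.4, $\dim W_p\ge2$, so a small punctured coordinate ball about $p$ is connected. Its intersection with $Z$ is non-empty, open and relatively closed. So $Z$ is a neighbourhood of $p$ too.

*$Z$ generates $K$.* The convex cone generated by $Z$ is closed. If it is not $K$, some $y\notin S$ is non-negative on $Z$. After subtracting a non-negative multiple of an interior point of $S$, we may assume that $y$ also vanishes at some $a\in Z$.

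Since $Z$ is open, Lemma 3.1(b) gives $y\in\operatorname{span}a^\diamond$. Apply Proposition 2.2(d) in $a^\diamond$ to write $y=\sum\lambda_i\hat q_i$, with orthogonal atoms $q_i\in a'$. As $y\notin S$, we may assume $\lambda_1<0$.

By Lemmas 3.2 and 3.4 there are atoms $b\ne a$ of $a\vee q_1$ arbitrarily close to $a$. These satisfy $\langle y,b\rangle=\lambda_1\langle\hat q_1,b\rangle<0$, although they lie in $Z$. This contradiction shows that $Z$ generates $K$. So $Z$ contains every atom. ∎

**THEOREM 4.1.** *Let $S$ be an indecomposable neutral cone in a space of finite dimension at least two. Then exactly one of the following holds.*

*(a) $S$ is a matrix cone.*

*(b) $\partial S$ has a dense open subset consisting of smooth extreme vectors.*

*In case (b), every interior point of $S$ is a sum of two extreme vectors.*

**PROOF.** Suppose $\dim p'=1$ for every regular atom $p$. Then the smallest face containing a point of $\Gamma$ is a ray, and (b) holds.

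Otherwise Lemma 4.4 applies to some $p$. By (4.3), for every $t>0$ the map $t^2P_p+tQ_p+P_{p'}$ preserves each face $p\vee q$. It therefore preserves $K$. Hence

$$A_p=P_p+\tfrac12Q_p$$

lies in $\mathfrak g$, and it satisfies (4.1).

Any atom $a$ lies in some $p\vee q$, so it is regular. Moreover $a'$ strictly contains $(p\vee q)'\ne0$, so $\dim a'\ge2$. The preceding argument thus applies to every atom. By Lemma 4.1, $K$ is symmetric, and so is $S$. The cone is indecomposable and has a proper face of dimension at least two, so (J1) gives (a).

The alternatives exclude each other, because in a matrix cone the matrices of rank at most one form a closed proper subset of the boundary.

Finally, assume (b) and let $y\in\operatorname{int}S$. Take a compact base of $S$ through $y$. Its extreme points contain a dense open subset of its relative boundary. Exchanging the ends of the chords through $y$ is a homeomorphism of that boundary. Two dense open sets meet, so some chord through $y$ has both ends extreme. ∎

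**COROLLARY 4.1.** *In finite dimensions the following hold.*

*(a) A proper cone is a matrix cone if and only if it is indecomposable, is neutral, and has an interior point which is not a sum of two extreme vectors.*

*(b) Every perfect cone is a direct sum of half-lines, matrix cones, and perfect cones whose extreme vectors are dense in their relative boundaries.*

*(c) Let $\Delta$ be a spectral convex set, not a point, whose cone is indecomposable. Either $\Delta$ is affinely isomorphic to the set of trace one elements of a matrix cone, or its extreme points are dense in its relative boundary.*

**PROOF.** Matrix cones are neutral by Example 2.1, and their interior points have rank at least three. With Theorem 4.1 this gives (a). The indecomposable summands of a cone are faces, which gives (b). For (c), use Example 2.2 and the fact that all compact bases of a symmetric cone are affinely isomorphic. ∎

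Alternative (b) of the theorem is much wider than strict convexity. The following construction is patterned on the "triangular pillow" of Alfsen and Shultz (2003), Theorem 8.87.

**PROPOSITION 4.1.** *Every finite dimensional perfect cone is a face of an indecomposable perfect cone satisfying Theorem 4.1(b).*

**PROOF.** Let $G$ be the orthogonal sum of the given cone, which we may assume non-zero, and a half-line. Then $G$ is perfect, of dimension $n\ge2$.

Let $\Phi$ be the canonical barrier of $G$; see Hildebrand (2014). It is strictly convex on $\operatorname{int}G$, tends to infinity at the boundary, and satisfies $\Phi(tx)=\Phi(x)-n\log t$. Up to an additive constant, its conjugate $y\mapsto\sup_x\{-\langle x,y\rangle-\Phi(x)\}$ is the canonical barrier of the dual cone, which here is $\Phi$ itself.

Put $h=c\,e^{-\Phi/n}$, extended by zero on $\partial G$. This function is continuous, positively homogeneous and concave. It is affine on no non-radial segment in $\operatorname{int}G$. Maximizing first along rays in the conjugate, we see that for a suitable $c>0$

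$$h(y)=\inf\{\langle x,y\rangle/h(x):x\in\operatorname{int}G\}\qquad(y\in G).$$

This identity says that the cone

$$\tilde G=\{(x,s)\in G\times\mathbb R:|s|\le h(x)\}$$

is self-dual.

The proper faces of $\tilde G$ are the sets $F\times\{0\}$, with $F$ a proper face of $G$, and the rays through $(x,\pm h(x))$, with $x\in\operatorname{int}G$. So $\tilde G$ is perfect, and it has the given cone as a face. Its extreme vectors are dense in its boundary. This cannot happen in a decomposable cone of dimension at least three, or in a matrix cone. ∎

**EXAMPLE 4.1.** Taking $G=\mathbb R^3_+$ gives the power cone

$$\{(x,s):x\ge0,\ |s|\le\sqrt3\,(x_1x_2x_3)^{1/3}\}.$$

It is perfect. Its extreme rays do not form a closed set, and it has maximal chains of faces of different lengths. So neither compactness of the atoms nor a rank function is available in general. This is why the proof of Theorem 4.1 starts from regular atoms and obtains compactness only in Lemma 4.4.

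**REMARK 4.1.** (i) The Koecher–Vinberg theorem, which we use through (J1), assumes homogeneity. Barnum and Hilgert (2020) obtain Jordan state spaces from a spectral decomposition together with a group acting transitively on frames. In Theorem 4.1 the automorphisms are constructed from the faces.

(ii) Araki (1980) and Alfsen and Shultz (2003), Theorem 9.33, obtain Jordan state spaces from filters. They assume symmetric transition probabilities and that the filters preserve extreme rays. Labardini-Fragoso and others (2012) assume that the face lattice is modular. None of these hypotheses is made here, and the last two fail in Example 4.1.

(iii) Generating the automorphism group by operators attached to faces, as in Lemma 4.1, goes back to Connes (1974) and Bellissard and others (1978), where the existence of such operators is a hypothesis. The splitting (3.3) is a form of the absence of third order interference, which is a postulate in Barnum and others (2014). Lemma 3.3 proves it at regular atoms. It fails at the three coordinate atoms of Example 4.1.

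(iv) Projections onto faces were brought into facial reduction by Borwein and Wolkowicz (1981b), in order to obtain multipliers in $S^+$. For programs (P) over a self-dual cone $S$, our result reads as follows. If the minimal cone $S^f$ is self-dual in its span for every feasible linear constraint, then each indecomposable block of $S$ is a half-line, a matrix cone, or a cone in which every interior point is a sum of two extreme vectors.
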